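\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\ens[1]{\mathcal{#1}}
\newcommand\muo{\mu_{\cup}}
\newcommand\Mo{M_{\cup}}
\newcommand\Z{\mathbb Z}
\newcommand\ext{\operatorname{ext}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title{Overlapping ensemble computation and the cost of accuracy in the Hough transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study circuits which combine the pixels of an $n\times n$ image along $n^2$ digital lines. If the operation is idempotent (maximum, minimum, Boolean OR), we compute the classical Hough transform exactly in $O(n^{13/5}\log^3n)$ operations, compared with the known $O(n^{8/3})$. The exponent $13/5$ is optimal among schemes which preprocess the image without knowing the lines and then assemble $n^2$ random digital lines one by one. When patterns may deviate from their lines by $1/2+\varepsilon$, we determine the complexity of general circuits up to logarithmic factors. It is $n^2\varepsilon^{-3/2}$ for idempotent operations when $n^{-1/3}\le\varepsilon\le1$, and $n^2\varepsilon^{-2}$ for additions without subtraction when $n^{-1/4}\le\varepsilon\le1$. The new circuits build lines from overlapping parabolic arcs.
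\end{abstract}

\section{Introduction}

The Hough transform of an $n\times n$ image accumulates pixel values along discretizations of the lines
\begin{equation}\label{lines_eq}
\ell_{e,s}(x)=\frac{e}{n-1}\,x+s,\qquad e,s\in\{0,1,\dots,n-1\},
\end{equation}
with \emph{elevation} $e$ and \emph{shift} $s$. The other three quadrants of slopes are symmetric. In the \emph{classical} transform each value $\ell_{e,s}(x)$ is rounded to the nearest integer. Accumulation usually means addition, but other operations along lines are also of interest~\cite{press}. Khanipov~\cite{lower} considered the two standard monotone models~\cite{CLB}. With additions, partial results may be combined only if they come from disjoint sets of pixels. With an idempotent operation, such as OR or maximum, the sets may overlap.

Direct computation takes $\Theta(n^3)$ operations. Khanipov~\cite{ensemble} reduced this to $O(n^3/\log n)$ by treating the task as an ensemble computation problem. Nikolaev et al.~\cite{asd} obtained $O(n^{8/3})$ by tabulating short digital segments. Both methods use disjoint unions, and we know of no better published bound in either model. The fast Hough transform (FHT)~\cite{bradyyong,gotz} takes only $O(n^2\log n)$ operations, but its patterns deviate from the lines by up to about $\frac16\log_2n$ pixels~\cite{karpenko}. Between these extremes lies oversampling, proposed by Brady~\cite{brady} and developed by Kazimirov and Nikolaev~\cite{superpixel}. It brings the deviation down to $\frac12+\varepsilon$ at the cost of $O(n^2\varepsilon^{-2}\log^3n)$ operations. The lower bound $\Omega(n^2\log n)$ of~\cite{lower} holds in both models for patterns of bounded deviation, and it does not grow as $\varepsilon\to0$. These results leave open how much accuracy really costs and whether the two models differ.

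In this paper we answer both questions over a polynomial range of accuracies. Up to logarithmic factors, the least number of operations for deviation $\frac12+\varepsilon$ is
\[
n^2\varepsilon^{-2}\ \text{ for additions }(n^{-1/4}\le\varepsilon\le1),\qquad
n^2\varepsilon^{-3/2}\ \text{ with overlaps }(n^{-1/3}\le\varepsilon\le1),
\]
see theorem~\ref{accuracy_thm}. With overlaps, our construction computes the classical transform exactly in $O(n^{13/5}\log^3n)$ operations (theorem~\ref{exact_thm}). It also serves all digital straight lines at once. For $n^{1/3}\le t\le n/512$, preprocessing of order $n^{7/2}t^{-3/2}$ is necessary and, up to logarithmic factors, sufficient to assemble a random digital line from $O(t)$ stored patterns on average (theorem~\ref{query_thm}). So the exponent $13/5$ is optimal for schemes of this kind. We do not determine the exponent of the classical transform for unrestricted circuits in either model.

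The key idea is to replace the straight subpatterns of the FHT by parabolic arcs. At precision $\varepsilon$ a straight segment reproduces the border of a line for only one slope. An arc does so for about $V=\varepsilon^{-1/2}$ slopes, each at its own point of tangency, while the rest of the arc lies harmlessly inside the pattern. So there are $V$ times fewer arcs than segments. The difficulty is that each arc is the envelope of about $V$ shorter arcs, and forming the envelopes one by one loses the whole gain. We form them together, using a max-plus network of nearly linear size for the discrete Legendre transform.

Several ingredients have precedents. Arya, Malamatos and Mount~\cite{amm} showed that overlapping round generators make idempotent range searching cheaper. Counting the caps of a convex set is the basis of the lower bounds for halfspace range searching~\cite{bcp,amx}, and our lower bounds with overlaps follow this idea. Those works measure storage and query time, whereas a circuit must also pay for building the stored sets. The closure of parabolas under envelopes is familiar in mathematical morphology~\cite{boomgaard}.

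Section~\ref{facts_sec} collects notations and two elementary facts. Section~\ref{ens_sec} defines the models and constructs the network, without reference to images. Section~\ref{arcs_sec} builds the arcs, section~\ref{hough_sec} proves the bounds for Hough ensembles, and section~\ref{disc_sec} discusses what remains open.

\section{Notations and preliminary facts}\label{facts_sec}

Logarithms are binary. Constants $c,C>0$ and those implied by $O$ and $\Omega$ are absolute, and $n$ is assumed large enough. We write $a=b\pm d$ for $|a-b|\le d$.

Given $\varepsilon$, put $Q=\lceil50/\varepsilon\rceil$. Call $a\in\{0,\dots,n-1\}$ \emph{good} if any $Q$ consecutive terms of the sequence $am/(n-1)$, $m\in\Z$, come within $\varepsilon$ of every real number modulo~$1$.

\begin{proposition}\label{good_prop}
Let $n^{-1/3}\le\varepsilon\le1/100$. For every integer $g\ge1$ the interval $[0,n/5]$ contains at least $n/(10g)$ good numbers at mutual distances at least $g$.
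\end{proposition}
\begin{proof}
By Dirichlet's theorem, $a/(n-1)=b/q\pm1/(qQ)$ for a reduced fraction $b/q\in[0,1]$ with $q\le Q$. Modulo~$1$, any $q$ consecutive terms come within $1/Q$ of every point of some translate of $\frac1q\Z$. So $a$ is good if $q\ge1/\varepsilon$. For a fixed $q$ there are at most $2q$ fractions, each accounting for at most $2n/(qQ)+1$ values of $a$. Hence at most $4n/(\varepsilon Q)+2/\varepsilon^2\le n/10$ numbers are not good. At least $n/10$ good numbers remain in $[0,n/5]$, and we choose among them greedily.
\end{proof}

\begin{proposition}\label{rank_prop}
A nonzero real matrix $D$ has rank at least $(\operatorname{tr}DD^T)^2/\|DD^T\|_F^2$, where $\|\cdot\|_F^2$ is the sum of squared entries.
\end{proposition}
\begin{proof}
Apply the Cauchy--Schwarz inequality to the nonzero eigenvalues of $DD^T$.
\end{proof}

\section{Ensemble computation with overlaps}\label{ens_sec}

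\subsection{Two complexity measures}

Following~\cite{ensemble}, subsets of a finite domain are \emph{patterns} and a family of patterns is an \emph{ensemble}. A \emph{circuit} is a sequence of steps, each forming the union of two operands which are singletons or results of earlier steps. It \emph{computes} an ensemble if every pattern with at least two elements is the result of a step. Empty operands may occur in our constructions, and the corresponding steps are simply dropped.

\begin{definition}
$\muo(\ens A)$ is the least number of steps in a circuit computing $\ens A$, and $\mu(\ens A)$ is the least number of steps when the two operands of each step must be disjoint.
\end{definition}

Thus $\mu$ counts additions and $\muo\le\mu$ counts ORs. A circuit with overlaps is valid for every associative, commutative and idempotent operation.

\subsection{Max-plus networks}

A \emph{network} is a directed acyclic graph with integer weights on its edges. Its \emph{size} is the number of edges. It \emph{realizes} an integer matrix $(A_{ij})$ if the maximal weight of a path from source $i$ to sink $j$ equals $A_{ij}$ for all $i,j$. Let $T(V)$ be the least size of a network realizing $(ij)_{0\le i,j<V}$.

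We may multiply all weights by a positive integer, and add a constant to all edges leaving a source or entering a sink. So size $T(V)$ suffices for every integer matrix
\begin{equation}\label{form_eq}
\gamma\,ij+f(i)+f'(j),\qquad\gamma\in\{1,2,\dots\},
\end{equation}
in which each index ranges over at most $V$ consecutive integers. We call the terms $f(i)$ and $f'(j)$ \emph{separable}.

A network for $(ij)$ evaluates the discrete Legendre transform $(z_i)\mapsto(\max_i(z_i+ij))$. The usual fast algorithms for it~\cite{lucet} branch on comparisons of the data, so they do not give networks. We split the indices in the manner of Cooley and Tukey~\cite{fft} instead.

\begin{lemma}\label{network_lemma}
$T(V)=O(V\log^4V)$ for $V\ge2$.
\end{lemma}
\begin{proof}
Let $V\ge3$ and $m=\lceil\sqrt V\rceil$. Cut $[0,m^2)$ into $m$ blocks of length $m$, and split the matrix into four submatrices according to the parities of the blocks containing $i$ and $j$. Translating the indices changes only separable terms. So each submatrix reduces to the matrix $(ij)$ with
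\[
i=2ma+i_0,\quad j=2mb+j_0,\qquad 0\le a,b\le\tfrac{m-1}2,\quad 0\le i_0<m,\quad -m<j_0\le0.
\]
For an integer $0\le r<m$ consider
\begin{equation}\label{three_eq}
[\,2mri\,]+[\,i_0j_0\,]+[\,2mrj-2m^2r^2\,]=i_0j_0+\frac{(i+j)^2-(i+j-2mr)^2}2.
\end{equation}
Since $|i_0+j_0|<m$, the maximum over $r$ is attained at $r=a+b$. It equals
\[
ij+\tfrac12(i^2-i_0^2)+\tfrac12(j^2-j_0^2),
\]
which is $ij$ up to separable integer terms.

Build three layers $(i_0,a)\to(i_0,r)\to(j_0,r)\to(j_0,b)$ realizing the three brackets of~(\ref{three_eq}). The first layer has one network for each $i_0$, the second one for each $r$, and the third one for each $j_0$. Each of these $3m$ networks realizes a matrix of the form~(\ref{form_eq}) with at most $m$ rows and columns. A path from $i$ to $j$ chooses one value of $r$, so the composition realizes the maximum of~(\ref{three_eq}). The four submatrices together give $T(V)\le12m\,T(m)$, whence
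\[
\frac{T(V)}V\le12\,(1+V^{-1/2})^2\,\frac{T(m)}m.
\]
As $V-1\ge(m-1)^2$, the recursion reaches $V=2$ in at most $\log\log V+O(1)$ steps, and the product of the factors $(1+V^{-1/2})^2$ is bounded. Finally, $\log12<4$.
\end{proof}

\subsection{From networks to unions}

Edge weights can be read as shifts of an index. Paths of maximal weight then deliver the sets we want, and all other paths deliver sets with a smaller index.

\begin{proposition}\label{lift_prop}
Let a network of size $T$ realize a matrix $A$ whose entries differ pairwise by at most $\Delta$. Let sets $F(i,h)$, $h\in\Z$, be already computed or empty, and let $H$ be a finite interval of integers. With at most $T(|H|+\Delta)$ unions one can compute sets $G(j,g)$, $g\in H$, such that
\[
\bigcup_iF(i,g+A_{ij})\ \subseteq\ G(j,g)\ \subseteq\ \bigcup_i\ \bigcup_{h\le g+A_{ij}}F(i,h).
\]
\end{proposition}
\begin{proof}
Fix a path of maximal weight for each pair $(i,j)$. For a node $v$, let $\Sigma_v$ be the set of weights of the final parts, from $v$ on, of the fixed paths through $v$. Suppose $\sigma,\sigma'\in\Sigma_v$ come from $(i,j)$ and $(i',j')$. Following the second path up to $v$ and then the first one gives $A_{i'j'}-\sigma'+\sigma\le A_{i'j}$. Hence $\sigma-\sigma'\le\Delta$, and $|H+\Sigma_v|\le|H|+\Delta$.

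For a node $v$ other than a source and $h\in H+\Sigma_v$, define $F(v,h)$ as the union of $F(v',h+\omega)$ over the edges $v'\to v$, where $\omega$ is the weight of the edge and undefined terms are omitted. This takes at most $T(|H|+\Delta)$ unions. Let $G(j,g)$ be the set with index $g$ at sink $j$. Every set $F(i,h)$ which reaches it does so along a path of weight $h-g\le A_{ij}$. Along the fixed path from $i$ to $j$ no term is omitted, so $F(i,g+A_{ij})$ does reach it.
\end{proof}

\section{Parabolic arcs on images}\label{arcs_sec}

The \emph{image} is $X\times X$ with $X=\{0,\dots,n-1\}$. As in~\cite{ensemble}, it is cyclic in the vertical direction. We describe patterns as subsets of $X\times\Z$ and reduce the second coordinate modulo $n$.

\subsection{Arcs and their anchors}

Fix an integer $V\ge2$ and put
\[
k=\lceil\log n\rceil,\qquad N=2^k,\qquad\delta=\frac1{20k},\qquad\eta=\frac{\delta}{12V^2}.
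\]
Let $0\le l\le k$, $L=2^l$, and let $I=[a,a+L)\subseteq[0,N)$ with $a$ divisible by $L$. An \emph{arc} of level $l$ on $I$ with \emph{parameters} $i,h\in\Z$ is the function
\begin{equation}\label{arc_eq}
\pi(x)=h\eta+\frac{i\delta}V\,\xi-\delta\xi^2,\qquad\xi=\frac{x-a}L,\qquad|i|\le V\Bigl(\frac L\delta+8\Bigr).
\end{equation}
We attach to each arc a set of points, its \emph{anchors}. All of them lie slightly below the arc, and the highest ones follow it much more closely.

\begin{proposition}\label{anchor_prop}
One can assign to every arc $\pi$ of level $l$ on $I$ a set $A(\pi)\subseteq(I\cap\Z)\times\eta\Z$ so that:
\begin{enumerate}
\item $0\le\pi(x)-y\le3l\delta$ for all $(x,y)\in A(\pi)$.
\item For each $x\in I\cap\Z$ there is $(x,y)\in A(\pi)$ with $\pi(x)-y\le l\eta$.
\item With $y$ reduced modulo $n$, all these sets are computed by $O(n^2k^3V^3\log^4V)$ unions.
\end{enumerate}
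\end{proposition}
\begin{proof}
For $l=0$ put $A(\pi)=\{(a,h\eta)\}$. Suppose level $l$ is done. Let $\pi'$ be an arc of level $l+1$ with parameters $i',h'$, and let $I$ be one half of its interval. In the coordinate $\xi\in[0,1)$ of $I$,
\[
\pi'(x)=g\eta+\frac{j\delta}{2V}\,\xi-\frac\delta4\,\xi^2,
\]
where $(j,g)=(i',h')$ for the left half and $(j,g)=(i'-V,\ h'+6Vi'-3V^2)$ for the right half. In particular $|j|\le V(2L/\delta+9)$. For an arc $\pi$ on $I$ with parameters $i,h$ we have
\begin{equation}\label{gap_eq}
\frac{\pi'(x)-\pi(x)}\eta=g-h-6V(2i-j)\xi+9V^2\xi^2=g-h-(2i-j)^2+\bigl(3V\xi-(2i-j)\bigr)^2.
\end{equation}

Group the pairs $(j,g)$ into \emph{tiles} $[j_0,j_0+V)\times[g_0,g_0+V^2)$ with $j_0\in V\Z$ and $g_0\in V^2\Z$. Consider a tile containing at least one pair that we need. Its \emph{inputs} are the arcs on $I$ with
\[
-1\le2i-j_0\le4V,\qquad g_0-16V^2\le h<g_0+V^2.
\]
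Throughout the tile $-V\le2i-j\le4V$, so these $i$ obey the restriction in~(\ref{arc_eq}). Let $F(i,h)$ be the anchor set of the input with parameters $i,h$, and let it be empty for all other $h$. The matrix $A_{ij}=-(2i-j)^2$ has the form~(\ref{form_eq}), with at most $3V$ rows and columns and with $\Delta\le16V^2$. Lemma~\ref{network_lemma} and proposition~\ref{lift_prop} give sets $G(j,g)$ for the whole tile in $O(V^3\log^4V)$ unions. Define $A(\pi')$ as the union of the sets $G(j,g)$ for its two halves.

Every point of $G(j,g)$ is an anchor of an input $\pi$ with $h\le g-(2i-j)^2$. By the two forms of~(\ref{gap_eq}), on $I$ we have
\[
0\le\pi'-\pi\le(17+6+9)V^2\eta\le3\delta,
\]
which proves statement~1. Given $x\in I$, choose an integer $i$ with $|3V\xi-(2i-j)|\le1$ and put $h=g-(2i-j)^2$. The arc $\pi$ with these parameters is an input, all its anchors belong to $G(j,g)$, and $\pi'(x)-\pi(x)\le\eta$. This proves statement~2.

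Since $n/\eta=12nV^2/\delta$ is a multiple of $V^2$, the construction commutes with the vertical shift by $n$, and only one period has to be computed. A level has $N/L$ intervals, each with $O(L/\delta)$ values of $j_0$ and $12n/\delta$ values of $g_0$. This makes $O(n^2k^2)$ tiles per level. Joining the halves costs $O(V^3)$ unions per tile. Summing over the $k$ levels proves statement~3.
\end{proof}

\subsection{From arcs to lines}

\begin{lemma}\label{half_lemma}
For $0<\varepsilon\le1/8$ there is an ensemble $\ens B_\varepsilon$ on the image with
\[
\muo(\ens B_\varepsilon)=O\bigl(n^2\varepsilon^{-3/2}\log^3n\,\log^4(1/\varepsilon)\bigr)
\]
and the following property. For every real line $\lambda(x)=\alpha x+b$ with $|\alpha|\le1$ and every sign $\theta\in\{1,-1\}$, some union of $O(\varepsilon^{-1/2})$ patterns of $\ens B_\varepsilon$ is the reduction of a set $P\subseteq X\times\Z$ satisfying
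\[
\{(x,y)\mid\varepsilon\le\theta(\lambda(x)-y)\le\tfrac58\}\ \subseteq\ P\ \subseteq\ \{(x,y)\mid0<\theta(\lambda(x)-y)\le\tfrac78\}.
\]
\end{lemma}
\begin{proof}
It is enough to treat $\theta=1$ and then add the mirror image of the ensemble under $y\mapsto-y$. Take $V=\lceil\varepsilon^{-1/2}\rceil$. Replace each anchor $(x,y)$ by the pixel $(x,\lfloor y\rfloor)$ if $x<n$ and $y-\lfloor y\rfloor\le5/8$, and discard it otherwise. This replacement commutes with unions. Let $\ens B_\varepsilon$ consist of the patterns so obtained from the arcs of level $k$. Proposition~\ref{anchor_prop} bounds its complexity.

Put $\xi_i=(i\delta/V-\alpha N)/(2\delta)$. These numbers have spacing $1/(2V)$, so at most $2V+1$ of them lie in $[0,1]$, and the corresponding $i$ satisfy $|i|\le V(N/\delta+2)$. For each such $i$ choose $h$ so that the arc $\pi_i$ of level $k$ with parameters $i,h$ satisfies
\[
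\lambda(x)-\pi_i(x)=\delta(\xi-\xi_i)^2+\rho_i,\qquad0<\rho_i\le\eta.
\]
On $[0,N)$ this difference is at most $2\delta$, and for every $x$ it is at most $4\eta$ for some $i$. Hence all anchors of these arcs satisfy
\[
0<\lambda(x)-y\le(3k+2)\delta\le\tfrac14,
\]
and every column has an anchor with $\lambda(x)-y\le(k+4)\eta\le\varepsilon$. Let $P$ be the set of pixels which replace the anchors. The second inclusion holds because $\frac14+\frac58=\frac78$. If a pixel $(x,y')$ has $\varepsilon\le\lambda(x)-y'\le\frac58$, the highest anchor in its column has $y'\le y<y'+\frac58$. This gives the first inclusion.
\end{proof}

\section{The Hough ensembles}\label{hough_sec}

\subsection{Definitions and basic properties}

The \emph{digital line} of $\ell(x)=\alpha x+b$ is the pattern $\{(x,\lfloor\ell(x)+\frac12\rfloor)\mid x\in X\}$. The \emph{classical Hough ensemble} $\ens L$ consists of the digital lines of~(\ref{lines_eq}). A \emph{random} digital line has $(\alpha,b)$ uniform in $[0,1]\times[0,n)$.

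\begin{definition}
An ensemble is $\varepsilon$-accurate if for each line $\ell$ in~(\ref{lines_eq}) it has a pattern $P_\ell$ which meets every column and consists of pixels with $|y-\ell(x)|\le\frac12+\varepsilon$. The minima of $\mu$ and $\muo$ over all $\varepsilon$-accurate ensembles are denoted by $M(n,\varepsilon)$ and $\Mo(n,\varepsilon)$.
\end{definition}

Both minima are non-increasing in $\varepsilon$. For $\varepsilon\le1$ one pattern can serve only $O(1)$ lines, as its first and last columns show. Hence
\begin{equation}\label{trivial_eq}
M(n,\varepsilon)\ge\Mo(n,\varepsilon)\ge cn^2\qquad(\varepsilon\le1).
\end{equation}

\subsection{Building the circuits}

\begin{proposition}\label{assemble_prop}
Let $0<\varepsilon\le1/8$ and let $\ell$ be a real line with slope in $[0,1]$. Each of the following can be obtained as a union of $O(\varepsilon^{-1/2})$ patterns of $\ens B_\varepsilon$:
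\begin{enumerate}
\item A pattern which contains the digital line of $\ell$ and deviates from $\ell$ by at most $\frac12+\varepsilon$.
\item A subset of the digital line which misses only columns where $\ell(x)+\frac12$ is at distance less than $\varepsilon$ from an integer.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply lemma~\ref{half_lemma} with both signs $\theta$ and unite the results. Use $\lambda=\ell+\theta(\frac12+\varepsilon)$ for the first statement and $\lambda=\ell+\frac\theta2$ for the second.
\end{proof}

The next bound is the oversampled FHT of~\cite{brady,superpixel}. We include a proof to display the dependence on $\varepsilon$.

\begin{proposition}\label{brady_prop}
$M(n,\varepsilon)=O(n^2\varepsilon^{-2}\log^3n)$ for $0<\varepsilon\le1$.
\end{proposition}
\begin{proof}
Put $r=\lceil(k+1)/\varepsilon\rceil$. On each dyadic interval of length $L$ in $[0,N)$ consider the lines with slope in $\frac1{rL}\Z\cap[0,1]$ whose value at the left end lies in $\frac1r\Z$. For $L=1$ assign to a line the nearest pixel, or nothing outside the image. For $L>1$ round its slope down to a multiple of $2/(rL)$, keeping the value at the left end. The new line has the required form on both halves, and we take the disjoint union of their patterns. Each level costs $O(r^2n^2)$ unions and moves a line by at most $1/r$. A line~(\ref{lines_eq}) is within $1/r$ of a line of the top level, so the total deviation is at most $\frac12+(k+1)/r$.
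\end{proof}

\subsection{Lower bounds}

The \emph{extent} $\ext B$ of a pattern is the distance between its first and last columns. A line is \emph{central} if $2\le\ell(x)\le n-3$ on $X$. We use only central lines, whose patterns do not wrap.

For the next two lemmas fix $\varepsilon\le1/100$ and a circuit with $S$ steps computing an $\varepsilon$-accurate ensemble. The \emph{depth} of a pixel $p=(x,y)$ with respect to a central line $\ell$ is $u(\ell,p)=\ell(x)+\frac12-y$. Since $P_\ell$ meets every column,
\begin{equation}\label{forced_eq}
\varepsilon<u(\ell,p)<1-\varepsilon\ \Longrightarrow\ p\in P_\ell\ \Longrightarrow\ u(\ell,p)\ge-\varepsilon.
\end{equation}

A \emph{wire} $(B,G)$ consists of an operand $B$ of a step and the result $G$ of that step. There are $2S$ wires. A wire is \emph{$L$-crossing} if $\ext B<L\le\ext G$. If $0<L\le n-1$ and $p\in P_\ell$, then descending from $P_\ell$ to $\{p\}$ we meet an $L$-crossing wire with $p\in B\subseteq G\subseteq P_\ell$. Such a $G$ has two pixels at least $L$ columns apart. So the slopes of all central lines $\ell$ with $G\subseteq P_\ell$ lie in an interval of length $3/L$.

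We probe the circuit with pixels and lines of prescribed heights. Let $x_0,e_0\le n/5$ be good and $\alpha_0=e_0/(n-1)$. As $e_0$ is good, any $Q$ consecutive columns contain a pixel $p=(x,y)$ with $y-\alpha_0(x-x_0)=z\pm\varepsilon$ for a given $z$. We call it a \emph{pixel of height $z$}. As $x_0$ is good, any $Q$ consecutive elevations contain that of a line with $\ell(x_0)+\frac12=z'\pm\varepsilon$, a \emph{line of height $z'$}. If its slope is $\alpha$, then
\begin{equation}\label{probe_eq}
u(\ell,p)=z'-z+(\alpha-\alpha_0)(x-x_0)\pm2\varepsilon.
\end{equation}
Below, all columns and elevations are at most $n/4$ and all heights lie in $[0.4n,\,0.6n+1]$. So the pixels belong to the image, and the lines are central members of~(\ref{lines_eq}).

\begin{lemma}\label{or_lemma}
If $\varepsilon\ge Cn^{-1/3}$, then $S\ge cn^2\varepsilon^{-3/2}$.
\end{lemma}
\begin{proof}
For large $C$ we have $Q^2\le\varepsilon(n-1)$. Put $E=\lceil\varepsilon(n-1)/Q\rceil\ge Q$ and $L=Q\varepsilon^{-1/2}\le n-1$. By proposition~\ref{good_prop}, choose $\Omega(n/Q)$ good columns $x_1<x_2<\dots$ at least $Q$ apart and $\Omega(n/E)$ good elevations $e_1<e_2<\dots$ at least $E$ apart.

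Consider the triples $(i,j,z)$ with $z\in10\varepsilon\Z\cap[0.4n,0.6n]$. As $QE\le2\varepsilon n$, there are $\Omega(n^2\varepsilon^{-2})$ of them. For each triple choose, with respect to $(x_i,e_j)$, a pixel $p$ of height $z$ with column in $[x_i,x_i+Q)$ and a line $\ell$ of height $z+5\varepsilon$ with elevation in $[e_j,e_j+Q)$. The product in~(\ref{probe_eq}) lies in $[0,\varepsilon]$, so $3\varepsilon\le u(\ell,p)\le8\varepsilon$ and $p\in P_\ell$. Assign the triple to an $L$-crossing wire with $p\in B\subseteq G\subseteq P_\ell$. It suffices to show that a wire receives $O(\varepsilon^{-1/2})$ triples.

Let two triples, with pairs $(\ell,p)$ and $(\ell',p')$, be assigned to the same wire. Both pixels belong to both patterns, so $u(\ell,p')\ge-\varepsilon$ and $u(\ell',p)\ge-\varepsilon$. If the triples have the same $(i,j)$, then~(\ref{probe_eq}) gives $|z-z'|\le9\varepsilon$, so they coincide. In general, for the slopes $\alpha,\alpha'$ and the columns $x,x'$ we get
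\[
(\alpha'-\alpha)(x'-x)=u(\ell,p)+u(\ell',p')-u(\ell,p')-u(\ell',p)\le18\varepsilon.
\]
If $i'-i=j'-j=m\ge1$, the left side is at least $(m-1)^2QE/(n-1)\ge(m-1)^2\varepsilon$, so $m\le5$. Thus each value of $j-i$ occurs in at most six triples of the wire. Finally, $\ext B<L$ confines $i$ to an interval of length $O(L/Q)$, and $\ext G\ge L$ confines $j$ to an interval of length $O(1+n/(LE))$. Both lengths are $O(\varepsilon^{-1/2})$, which bounds the number of values of $j-i$.
\end{proof}

When unions are disjoint, the wires partition the incidence matrix into rectangles, and we can use the standard rank bound for such partitions (see~\cite{CLB}).

\begin{lemma}\label{sum_lemma}
If all unions are disjoint and $\varepsilon\ge Cn^{-1/4}$, then $S\ge cn^2\varepsilon^{-2}/\log(1/\varepsilon)$.
\end{lemma}
\begin{proof}
Put $L=\lceil\sqrt n\rceil$ and $R=\lfloor1/(24\varepsilon)\rfloor\ge4$. For large $C$ both $Q/L$ and $QL/(n-1)$ are at most $\varepsilon$. By disjointness the descent from $P_\ell$ to any of its pixels is unique. Therefore, with brackets denoting indicators,
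\begin{equation}\label{partition_eq}
[\,p\in P_\ell\,]=\sum_{L\text{-crossing }(B,G)}[\,G\text{ is }P_\ell\text{ or is used in computing it}\,]\cdot[\,p\in B\,].
\end{equation}
Each summand is a matrix of rank at most one.

Choose $\Omega(n/L)$ good numbers at least $L$ apart. A \emph{cell} is a triple $(x_0,e_0,z)$, where $x_0$ and $e_0$ are among these numbers and $z\in[0.4n,0.6n]$ is an integer. There are $\Omega(n^2)$ cells. In each cell choose:
\begin{itemize}
\item for $0\le i<R$ and $0\le h<3R$, a pixel $p_{i,h}$ of height $z+h/(4R)$ in the $Q$ columns starting at $x_0+\lfloor iL/R\rfloor$;
\item for $0\le j<R$ and $0\le g<R+4$, a line $\lambda_{j,g}$ of height $z+g/(4R)$ with one of the $Q$ elevations starting at $e_0+\lfloor j(n-1)/(4RL)\rfloor$.
\end{itemize}
Then $(x-x_0)/L=i/R\pm\varepsilon$ and $(\alpha-\alpha_0)L=j/(4R)\pm\varepsilon$. By~(\ref{probe_eq}),
\begin{equation}\label{cell_eq}
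u(\lambda_{j,g},p_{i,h})=-\frac\sigma{4R}\pm4\varepsilon,\qquad\sigma=h-g-\frac{ij}R\ge-3R.
\end{equation}
Since $1/(4R)\ge6\varepsilon$, implications~(\ref{forced_eq}) show that the incidence matrix of these lines and pixels has entry $1$ when $\sigma\le-1$ and entry $0$ when $\sigma\ge1$.

For $0\le j,g<R$ subtract row $(j,g)$ from row $(j,g+4)$, and call the resulting matrix $D$. Its entries are $0$ or $1$. They equal $1$ for $1\le\sigma\le3$ and vanish unless $-1<\sigma<5$. So each row has between one and six ones for every $i$, and $\operatorname{tr}DD^T\ge R^3$. Rows $(j,g)$ and $(j',g')$ can share a one only where $|g-g'+i(j-j')/R|<6$. With $d=|j-j'|$, their scalar product is therefore $O(R/(d+1))$, and it vanishes unless $|g-g'|<d+6$. Hence
\[
\|DD^T\|_F^2=O\Bigl(R^2\sum_{d<R}(d+1)\frac{R^2}{(d+1)^2}\Bigr)=O(R^4\log R).
\]
By proposition~\ref{rank_prop} the matrix of the cell has rank $\Omega(R^2/\log R)$. At least this many summands of~(\ref{partition_eq}) are nonzero on it.

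It remains to check that a summand is nonzero on only $O(1)$ cells. The condition $\ext B<L$ leaves $O(1)$ values of $x_0$. The condition $\ext G\ge L$ confines the elevations to an interval of length $3L$, which leaves $O(1)$ values of $e_0$. Suppose the summand is nonzero on $(x_0,e_0,z)$ and on $(x_0,e_0,z')$ with $z'>z$. Then a pixel of the second cell belongs to the pattern of a line of the first. As in~(\ref{cell_eq}), its depth is at most $z-z'+\frac34+4\varepsilon<-\varepsilon$, contradicting~(\ref{forced_eq}).
\end{proof}

The last lemma concerns exact digital lines with arbitrary real parameters.

\begin{lemma}\label{query_lemma}
Let $1\le t\le n/512$. Suppose every digital line with slope in $[0,1]$ is a union of patterns of an ensemble $\ens A$, and a random one needs at most $t$ of them on average. Then $|\ens A|\ge cn^{7/2}t^{-3/2}$.
\end{lemma}
\begin{proof}
Put $\varepsilon=64t/n\le1/8$ and $w=1/(8\varepsilon)$. Condition on $\alpha\le1/4$ and $\lceil n/4\rceil\le b<2\lceil n/4\rceil$. Now the line is central, the density of $(\alpha,b)$ is at most $16/n$, and the mean number of patterns is at most $16t$.

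Let $u(x)$ be the fractional part of $\alpha x+b+\frac12$. \emph{Mark} the pixel of the line in column $x$ if $u(x)<\varepsilon$ and $u(x+d)\ge\varepsilon$ for all integers $1\le d<w$. The variable $u(x)$ is uniform. For $\alpha$ uniform in $[0,1]$ the variables $u(x)$ and $u(x+d)$ would be independent, so under our conditioning both are less than $\varepsilon$ with probability at most $4\varepsilon^2$. The mean number of marked pixels is thus at least $n(\varepsilon-4\varepsilon^2w)=32t$. Marked pixels are at least $w$ columns apart.

For a nonempty $B\in\ens A$, the \emph{cap} at slope $\alpha$ is the set of its pixels where $y-\alpha x$ is within $\varepsilon$ of the maximum over $B$. Let $W_B(\alpha)$ be its extent. Suppose $B$ is contained in the line and has $m\ge1$ marked pixels. They lie in the cap, so $m-1\le W_B(\alpha)/w$. Moreover, $b$ lies in an interval of length $\varepsilon$ determined by $B$ and $\alpha$. If $L=\ext B>0$, then $\alpha$ lies in an interval $J_B$ of length $2/L$ determined by $B$. Taking expectations, we obtain
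\begin{equation}\label{marks_eq}
32t-16t\le\frac{16}n\cdot\frac\varepsilon w\sum_{B:\ \ext B>0}\ \int_{J_B}W_B(\alpha)\,d\alpha.
\end{equation}

Put $\tau=\sqrt\varepsilon/L$. Let $x$ and $x'$ be columns of pixels in the caps at $\alpha$ and $\alpha+\tau$. Adding the two defining inequalities gives $\tau(x'-x)\le2\varepsilon$. So the right end of the second cap exceeds the left end of the first by at most $2\varepsilon/\tau$. Along a progression with step $\tau$ in $J_B$, the sum of $W_B$ therefore telescopes to at most
\[
L+\frac2{L\tau}\cdot\frac{2\varepsilon}\tau=5L.
\]
Hence each integral in~(\ref{marks_eq}) is at most $5L\tau=5\sqrt\varepsilon$, and $|\ens A|\ge tn/(40\varepsilon^{5/2})$.
\end{proof}

\subsection{Complexity bounds}

We can now state the main results.

\begin{theorem}\label{accuracy_thm}
For $n^{-1/3}\le\varepsilon\le1$,
\[
c\,\frac{n^2}{\varepsilon^{3/2}}\ \le\ \Mo(n,\varepsilon)\ \le\ C\,\frac{n^2}{\varepsilon^{3/2}}\,\log^3n\,\log^4\frac2\varepsilon.
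\]
For $n^{-1/4}\le\varepsilon\le1$,
\[
c\,\frac{n^2}{\varepsilon^2\log(2/\varepsilon)}\ \le\ M(n,\varepsilon)\ \le\ C\,\frac{n^2}{\varepsilon^2}\,\log^3n.
\]
\end{theorem}
\begin{proof}
The first upper bound follows from lemma~\ref{half_lemma} and statement~1 of proposition~\ref{assemble_prop}, applied with $\min(\varepsilon,1/8)$. The second is proposition~\ref{brady_prop}. The lower bounds are lemmas~\ref{or_lemma} and~\ref{sum_lemma}. Monotonicity in $\varepsilon$ extends them to the lower ends of the ranges, and~(\ref{trivial_eq}) covers $\varepsilon>1/100$.
\end{proof}

\begin{corollary}
The $n^{-1/4}$-accurate ensemble constructed in proposition~\ref{assemble_prop} is computed by $O(n^{19/8}\log^7n)$ idempotent operations but needs $\Omega(n^{5/2}/\log n)$ additions.
\end{corollary}

\begin{theorem}\label{exact_thm}
The classical Hough ensemble satisfies $\muo(\ens L)=O(n^{13/5}\log^3n)$.
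\end{theorem}
\begin{proof}
Compute $\ens B_\varepsilon$, form the subsets in statement~2 of proposition~\ref{assemble_prop}, and add the missing pixels one at a time. To count them, fix $x$ and let $g=\gcd(x,n-1)$. As $e$ runs from $0$ to $n-2$, the number $ex/(n-1)$ takes each multiple of $g/(n-1)$ modulo~$1$ exactly $g$ times. So column $x$ can be missing for at most $2\varepsilon n+g+1$ elevations. Since $n-1$ has at most $2\sqrt n$ divisors, $\sum_x\gcd(x,n-1)=O(n^{3/2})$. Over all $n$ shifts, $O(\varepsilon n^3+n^{5/2})$ pixels are missing. For $\varepsilon\ge1/n$ the total cost is
\[
O\bigl(n^2\varepsilon^{-3/2}\log^7n+\varepsilon n^3+n^{5/2}\bigr).
\]
Take $\varepsilon=n^{-2/5}\log^3n$.
\end{proof}

\begin{theorem}\label{query_thm}
Let $n^{1/3}\le t\le n/512$. There is an ensemble $\ens A$ with $\muo(\ens A)=O(n^{7/2}t^{-3/2}\log^7n)$ such that every digital line with slope in $[0,1]$ is a union of its patterns, and a random one needs $O(t)$ of them on average. Any ensemble for which this average is at most $t$ has $\Omega(n^{7/2}t^{-3/2})$ patterns.
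\end{theorem}
\begin{proof}
Take $\varepsilon=t/n$ and let $\ens A$ consist of $\ens B_\varepsilon$ and all singletons. Statement~2 of proposition~\ref{assemble_prop} uses $O(\sqrt{n/t})=O(t)$ patterns and misses at most $2\varepsilon n=2t$ pixels on average. The lower bound is lemma~\ref{query_lemma}.
\end{proof}

\begin{corollary}\label{optimal_cor}
Suppose a scheme first computes an ensemble which does not depend on the lines, and then assembles each of $n^2$ random digital lines separately from these patterns and single pixels. Its expected number of unions is $\Omega(n^{13/5})$, and this is attained up to logarithmic factors.
\end{corollary}
\begin{proof}
Let $t$ be the mean number of parts per line. Assembling costs $n^2(t-1)$ unions on average, which settles the case $t\ge n^{3/5}$. Otherwise lemma~\ref{query_lemma} requires $\Omega(n^{13/5})$ patterns, of which only $n^2$ are singletons. For the upper bound take $t=n^{3/5}$ in theorem~\ref{query_thm}.
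\end{proof}

\section{Discussion}\label{disc_sec}

The cyclic convention is not essential. The lower bounds use only lines which stay inside the image, and the constructions apply to a vertically padded image with the same asymptotics. Lemma~\ref{half_lemma} allows arbitrary real lines, so the upper bound for $\Mo$ also holds for any other family of $O(n^2)$ lines with slopes in $[0,1]$.

The additive lower bound of~\cite{lower} was derived from a bound for OR-circuits. Theorem~\ref{accuracy_thm} shows that this route loses a factor of about $\varepsilon^{-1/2}$. By theorem~\ref{exact_thm}, it cannot give an exponent above $13/5$ for the classical transform. Conversely, lemma~\ref{sum_lemma} shows that the overlaps in our construction cannot be removed at a polylogarithmic cost.

The classical ensemble is $\varepsilon$-accurate for every $\varepsilon$, so the results above give
\[
cn^{5/2}\le\muo(\ens L)\le Cn^{13/5}\log^3n.
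\]
This gap remains open. Corollary~\ref{optimal_cor} does not close it, because a circuit for $\ens L$ may exploit the particular lines~(\ref{lines_eq}). We obtain no new upper bound for the additive complexity $\mu(\ens L)$.

All our lower bounds concern fixed schemes of unions. They do not apply to algorithms which subtract or which branch on pixel values. The constants and logarithmic factors in the construction are large, and we make no claim about practical image sizes. The first place to reduce them is lemma~\ref{network_lemma}, where we do not know whether $T(V)=O(V\log V)$.

\begin{thebibliography}{99}

\bibitem{amm} S.~Arya, T.~Malamatos, D.~M.~Mount. On the importance of idempotence. \emph{Proc. 38th ACM Symposium on Theory of Computing}, 2006.

\bibitem{amx} S.~Arya, D.~M.~Mount, J.~Xia. Tight lower bounds for halfspace range searching. \emph{Discrete \& Computational Geometry} 47, 2012.

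\bibitem{boomgaard} R.~van den Boomgaard, A.~Smeulders. The morphological structure of images: the differential equations of morphological scale-space. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 16(11), 1994.

\bibitem{brady} M.~L.~Brady. A fast discrete approximation algorithm for the Radon transform. \emph{SIAM Journal on Computing} 27(1), 107--119, 1998.

\bibitem{bradyyong} M.~L.~Brady, W.~Yong. Fast parallel discrete approximation algorithms for the Radon transform. \emph{Proc. 4th ACM Symposium on Parallel Algorithms and Architectures}, 91--99, 1992.

\bibitem{bcp} H.~Br\"onnimann, B.~Chazelle, J.~Pach. How hard is half-space range searching? \emph{Discrete \& Computational Geometry} 10, 1993.

\bibitem{fft} J.~W.~Cooley, J.~W.~Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Mathematics of Computation} 19, 297--301, 1965.

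\bibitem{gotz} W.~G\"otz, H.~Druckm\"uller. A fast digital Radon transform -- an efficient means for evaluating the Hough transform. \emph{Pattern Recognition} 29(4), 711--718, 1996.

\bibitem{CLB} S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. \emph{Foundations and Trends in Theoretical Computer Science} 9(1), 1--123, 2013.

\bibitem{karpenko} S.~M.~Karpenko, E.~I.~Ershov. Analysis of properties of dyadic patterns for the fast Hough transform. \emph{Problems of Information Transmission} 57(3), 292--300, 2021.

\bibitem{superpixel} D.~Kazimirov, D.~Nikolaev. A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231, 2025.

\bibitem{lower} T.~M.~Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.

\bibitem{ensemble} T.~M.~Khanipov. Ensemble computation approach to the Hough transform. arXiv:1802.06619, 2018.

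\bibitem{lucet} Y.~Lucet. Faster than the fast Legendre transform, the linear-time Legendre transform. \emph{Numerical Algorithms} 16, 1997.

\bibitem{asd} D.~Nikolaev, E.~Ershov, A.~Kroshnin, E.~Limonova, A.~Mukovozov, I.~Faradzhev. On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. \emph{Mathematics} 11(15), 2023.

\bibitem{press} W.~H.~Press. Discrete Radon transform has an exact, fast inverse and generalizes to operations other than sums along lines. \emph{Proceedings of the National Academy of Sciences} 103(51), 19249--19254, 2006.

\end{thebibliography}

\end{document}
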